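# How Many Landmarks Are Enough: Sharp Bounds for Compressing Similarity Graphs with Relative Spectral Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2021) analyzed a spectral clustering algorithm that is fast because the cosine similarity matrix factors through a small dimension. Landmark methods try to impose such a factorization on other similarities. This paper determines how many landmarks are needed to preserve the whole graph Laplacian, and hence every cut and eigenvalue, within a factor $1\pm\varepsilon$. Let $r$ be the stable rank of the normalized similarity matrix. In the worst case the answer is $r^{\Theta(1/\varepsilon)}$ when points have nonnegative memberships in the landmarks, and $r^{\Theta(1/\varepsilon^2)}$ when each point is assigned to one landmark. The bounds do not depend on the number of points or the range of the weights. The second is a weak regularity lemma with relative rather than additive error. For cosine similarity of nonnegative data in $\mathbb R^d$, a partition with the optimal number $d^{\Theta(1/\varepsilon^2)}$ of cells can be found in time linear in the number of points.

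**Keywords.** spectral clustering, cosine similarity, landmarks, graph coarsening, regularity lemma

## 1. Introduction

Spectral clustering [1,2] groups $n$ objects by means of a symmetric matrix $W=(w_{ij})$ of nonnegative similarities. One forms the degrees $d_i=\sum_j w_{ij}$ and the matrices

$$D=\operatorname{diag}(d_i),\qquad L=D-W,\qquad \widetilde W=D^{-1/2}WD^{-1/2},$$

and clusters the rows of the matrix of leading eigenvectors of $\widetilde W$. For large $n$, even storing $W$ is too expensive.

Chen [3,4] avoids this cost for the cosine similarity $W=XX^T-I$ by computing with the $n\times d$ data matrix $X$. For other similarities, the usual remedy is to route all similarities through a few landmarks [5,6,7,8,9]. Chen [3] points to the choice of landmarks as the weak spot of such methods. Behind that difficulty is a more basic question: does a small set of good landmarks exist at all?

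Good should mean small *relative* error. Clusters are identified by sparse cuts and small eigenvalues of the Laplacian, and an additive error can swamp exactly these quantities. We answer the question for every weighted graph in terms of $r=\|\widetilde W\|_F^2$, which is at most $2d$ for cosine similarity.

| How points are attached to landmarks | Landmarks for relative error $\varepsilon$ |
|---|---|
| arbitrary real coefficients | at most $4r/\varepsilon^2$ (elementary) |
| nonnegative memberships | $r^{\Theta(1/\varepsilon)}$ |
| one landmark per point | $r^{\Theta(1/\varepsilon^2)}$ |

The last two rows are our main result. They hold uniformly over $r\ge2$ and $0<\varepsilon\le1/8$.

## 2. A Review of Landmark Approximations

Let $V=\{1,\dots,n\}$. We allow loops, assume that all degrees are positive, and write $\operatorname{vol}S=\sum_{i\in S}d_i$. For a matrix $A$, put $A(S,T)=\sum_{i\in S,j\in T}A_{ij}$. The letter $C$ denotes absolute constants, and $0<\varepsilon\le1/2$.

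We use spectral approximation in the sense of [10], with the degrees kept fixed. A symmetric matrix $W'$ is an **$\varepsilon$-approximation** of $W$ if

$$W'\mathbf 1=W\mathbf 1,\qquad (1-\varepsilon)L\preceq D-W'\preceq(1+\varepsilon)L. \tag{1}$$

Every cut, every normalized $k$-way cut and every normalized Laplacian eigenvalue is then preserved within a factor $1\pm\varepsilon$.

A **model with $N$ landmarks** is a matrix $W'=ZBZ^T$ with $Z\in\mathbb R^{n\times N}$ and $B$ symmetric. We consider three kinds, each more restrictive than the one before.

(a) **Signed models** put no condition on $Z$ and $B$. The Nyström method [5] has this form.

(b) **Nonnegative models** have $Z,B\ge0$ entrywise, as in landmark embeddings [6,7].

(c) **Hard models** come from a partition $\mathcal P$ of $V$ into $N$ cells:

$$(W_{\mathcal P})_{ij}=d_id_j\,\frac{W(S,T)}{\operatorname{vol}S\,\operatorname{vol}T}\qquad(i\in S,\ j\in T;\ S,T\in\mathcal P). \tag{2}$$

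The matrix (2) is a degree-corrected block model. Its eigenproblem reduces to that of the $N$-vertex graph obtained by merging each cell. This is the kind of compression sought by vector quantization [8] and graph coarsening [11].

Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $I-\widetilde W$. Since $\|\widetilde W\|_2=1$, the **stable rank** of $\widetilde W$ is

$$r=\sum_{i,j}\frac{w_{ij}^2}{d_id_j}=\sum_a(1-\lambda_a)^2\ \ge1. \tag{3}$$

The graph has at most $r$ components, and at most $r/\theta^2$ eigenvalues satisfy $|1-\lambda_a|\ge\theta$. Keeping those with $|1-\lambda_a|\ge\varepsilon/2$ gives the first row of the table.

The stable rank is small in both situations that matter in [3].

- *Low dimension.* If $W=XX^T$ with $X\in\mathbb R^{n\times d}$, then $r\le d$. If $W=XX^T-I$ and the rows of $X$ are unit vectors, then $\widetilde W$ has trace zero and at most $d$ positive eigenvalues. Hence $r\le\sum_a|1-\lambda_a|\le2d$.
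- *Large degrees.* If $w_{ij}\le1$ and all $d_i\ge\delta n$, then $r\le1/\delta$.

Earlier guarantees for models (b) and (c) are of a weaker type. The analysis in [8] goes through the distortion of an $N$-point quantizer, which in general decays like $N^{-2/d}$ and so calls for exponentially many landmarks in $d$. The coarsening bounds in [11] concern a prescribed subspace. The coresets in [12] concern the clustering objective for a prescribed $k$.

The closest results are weak regularity lemmas. Frieze and Kannan [13] approximate all cuts within $\varepsilon n^2$ using $2^{O(1/\varepsilon^2)}$ cells, which is optimal [14]. Oveis Gharan and Trevisan [15] obtain error $\varepsilon\operatorname{vol}V$ using a number of cut matrices that is linear in a threshold rank. The standard entropy version of the argument (see [16] for this viewpoint) gives that additive error with polynomially many cells in $r$. None of these controls a cut that is small compared with $\operatorname{vol}V$. To our knowledge, no bound independent of $n$ was known for hard models satisfying (1).

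## 3. Analysis

Let $P=D^{-1}W$. It is self-adjoint for $\langle f,g\rangle=\sum_i d_if_ig_i$. Let $f_a$ be orthonormal eigenvectors with $Pf_a=(1-\lambda_a)f_a$. For $\Psi:V\to\mathbb R^h$, put

$$\|\Psi\|^2=\sum_i d_i|\Psi_i|^2,\qquad \mathcal E(\Psi)=\tfrac12\sum_{i,j}w_{ij}|\Psi_i-\Psi_j|^2,$$

where $|\cdot|$ is the Euclidean norm. Operators act coordinatewise, and $\mathcal E(f)=f^TLf=\langle f,(I-P)f\rangle$.

Given a partition, let $\Pi$ be the orthogonal projection onto the functions that are constant on its cells, and let $Q=I-\Pi$. Then $D^{-1}W_{\mathcal P}=\Pi P\Pi$. Refining the partition can only decrease $\|Qf\|$.

### 3.1. Insights

The proofs rest on four observations.

- The cells need not make $f$ nearly constant. It suffices that they do so for the neighborhood average $Pf$, with an error measured against $\mathcal E(f)$.
- Every embedding of the graph can be clustered around $4r$ centers at a cost comparable to its energy. This is what makes relative error possible without any dependence on $n$.
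- An average is described to accuracy $\varepsilon$ by about $1/\varepsilon^2$ samples. This gives the exponent for hard models.
- Nonnegative models can partition the edges instead of the vertices. Finding a nearly rank-one set of edges costs only an exponent of order $1/\varepsilon$.

### 3.2. Hard Models

**Lemma 3.1.** Let $0<\gamma\le1/2$. If a partition $\mathcal P$ satisfies

$$\|QPf\|^2\le\gamma^2\mathcal E(f)\qquad\text{for all }f, \tag{4}$$

then $W_{\mathcal P}$ is a $10\gamma$-approximation of $W$.

*Proof.* The degrees agree by (2). Since $0\preceq I-P\preceq2I$,

$$\|Qf\|\le\|QPf\|+\|(I-P)f\|\le(\gamma+\sqrt2)\sqrt{\mathcal E(f)}\le2\sqrt{\mathcal E(f)}.$$

Applying (4) to $Qf$ gives $\|QPQf\|\le\sqrt2\gamma\|Qf\|$. Therefore

$$|f^T(W-W_{\mathcal P})f|=|2\langle Qf,QPf\rangle-\langle Qf,QPQf\rangle|\le(4+4\sqrt2)\gamma\,\mathcal E(f).\qquad\square$$

Put $\sigma_i=\sum_j\widetilde W_{ij}^2>0$, so that $\sum_i\sigma_i=r$. The next lemma is the key step. Its centers form a density net [17] for the measure $\sigma$, and the point is that the energy bounds the radii of this net.

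**Lemma 3.2.** For every $\Psi:V\to\mathbb R^h$ there is a map $c:V\to\mathbb R^h$ with at most $4r$ values such that $\|\Psi-c\|^2\le40\,\mathcal E(\Psi)$.

*Proof.* Write $\Delta_{ij}=|\Psi_i-\Psi_j|$. Let $\rho_i\ge0$ be the least radius for which $B_i=\{j:\Delta_{ij}\le\rho_i\}$ has $\sigma$-mass at least $1/4$. Then $|\rho_i-\rho_j|\le\Delta_{ij}$, and $\{j:\Delta_{ij}<\rho_i\}$ has mass less than $1/4$.

Scan the vertices in increasing order of $\rho_i$, and select $i$ if $B_i$ is disjoint from all previously selected balls. At most $4r$ vertices are selected. Every $\Psi_i$ lies within $2\rho_i$ of the image of a selected vertex, which we take as $c_i$. It remains to show that $\|\rho\|^2\le10\,\mathcal E(\Psi)$.

Call $(i,j)$ *short* if $\Delta_{ij}<\min(\rho_i,\rho_j)$. By Cauchy–Schwarz,

$$\sum_{j:(i,j)\text{ short}}\widetilde W_{ij}\sqrt{\sigma_j}\le\tfrac12\sqrt{\sigma_i}.$$

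By the Schur test, the restriction of $\widetilde W$ to short pairs has operator norm at most $1/2$. Thus $\sum_{\text{short}}w_{ij}\rho_i\rho_j\le\frac12\|\rho\|^2$.

For any other pair, the smaller radius is at most $\Delta_{ij}$ and the larger is at most $2\Delta_{ij}$. Hence

$$\|\rho\|^2=\sum_{i,j}w_{ij}\rho_i\rho_j+\mathcal E(\rho)\le\tfrac12\|\rho\|^2+4\mathcal E(\Psi)+\mathcal E(\Psi).\qquad\square$$

We now improve the accuracy by combining Maurey's empirical method [18] with length-squared sampling [19].

**Lemma 3.3.** For every $\Psi:V\to\mathbb R^h$ and integer $t\ge1$, there is a random partition with at most $(2r)^{10t}$ cells such that $\mathbb E\|QP\Psi\|^2\le408\,\mathcal E(\Psi)/t$.

*Proof.* Write $\Psi=c+u$ with $c$ from Lemma 3.2. We approximate $Pc$ and $Pu$ by maps with few values.

Let $Y_i$ be the mean of $c_j$ over $t$ independent samples $j$ from row $i$ of $P$. Then $Y$ has at most $(4r)^t\le(2r)^{2t}$ values, and

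$$\mathbb E\|Y-Pc\|^2\le\frac1t\sum_{i,j}w_{ij}|c_j-\Psi_i|^2\le\frac{4\mathcal E(\Psi)+2\|u\|^2}{t}\le\frac{84\,\mathcal E(\Psi)}t.$$

Next draw $m=\lceil rt\rceil$ independent vertices $j_1,\dots,j_m$ with law $\sigma/r$. Given these, let $\nu_{il}$ be independent Poisson variables with means $trP_{ij_l}/(m\sigma_{j_l})$, and put

$$Y'_i=\frac1t\sum_{l=1}^m\nu_{il}u_{j_l}.$$

For fixed $i$ the summands are independent, and $\mathbb EY'_i=(Pu)_i$. Bounding variances by second moments gives

$$\mathbb E|Y'_i-(Pu)_i|^2\le\frac rm\sum_j\frac{P_{ij}^2}{\sigma_j}|u_j|^2+\frac1t\sum_jP_{ij}|u_j|^2.$$

Since $\sum_id_iP_{ij}^2=d_j\sigma_j$ and $\sum_id_iP_{ij}=d_j$, we get $\mathbb E\|Y'-Pu\|^2\le2\|u\|^2/t$.

We have $\mathbb E\prod_l(1+\nu_{il})=(1+t/m)^m\le e^t$. Reset $Y'_i$ to zero if this product exceeds $e^{2t}$, which has probability at most $e^{-t}$. The expected squared error is now at most

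$$2\|u\|^2/t+e^{-t}\|Pu\|^2\le120\,\mathcal E(\Psi)/t.$$

Each value of $Y'$ is determined by a vector $\nu\in\mathbb Z_{\ge0}^m$ with $\prod_l(1+\nu_l)\le e^{2t}$. Take $s=2+\log_2r$, and note that $\zeta(s)\le1+3\cdot2^{-s}$ and $m\le2rt$. The number of such vectors is at most

$$\sum_\nu\Big(\frac{e^{2t}}{\prod_l(1+\nu_l)}\Big)^s=e^{2ts}\zeta(s)^m\le e^{4t}r^{3t}e^{3t/2}\le(2r)^{8t}.$$

Partition $V$ by the value of $Y+Y'$. Then $\|QP\Psi\|^2\le2\|Y-Pc\|^2+2\|Y'-Pu\|^2$, which proves the claim. □

Lemma 3.3 controls the sum of the errors over the coordinates of $\Psi$, whereas (4) concerns every direction. Intersecting several partitions would multiply their sizes. Instead, we let each vertex choose one of them, so that the sizes add.

**Theorem 3.1.** Every weighted graph has a partition with at most $(2r)^{C/\gamma^2}$ cells that satisfies (4), for any $0<\gamma\le1/2$. Consequently, it has a hard $\varepsilon$-approximation with at most $(2r)^{C/\varepsilon^2}$ landmarks.

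*Proof.* Let $\Psi$ have the coordinates $f_a/\sqrt{\lambda_a}$ for those $a$ with $\lambda_a>0$ and $|1-\lambda_a|\ge\gamma/2$. Their number is $h\le4r/\gamma^2$, and $\mathcal E(v^T\Psi)=|v|^2$ for $v\in\mathbb R^h$. If $h=0$, go to Step 3 with the trivial partition. Set $t=\lceil10^4/\gamma^2\rceil$ and $\delta=816/t$.

*Step 1: a family of partitions.* To a partition associate

$$\xi=QP\Psi,\qquad M=\sum_id_i\xi_i\xi_i^T.$$

If $S\succeq0$ has trace one, then $\mathcal E(S^{1/2}\Psi)=1$. Lemma 3.3 applied to $S^{1/2}\Psi$ therefore gives $\operatorname{tr}(SM)\le\delta$ with probability at least $1/2$.

We use matrix multiplicative weights [20]. Start with $G=0$. In round $\tau=1,\dots,h^2$, take

$$S=\tfrac12\big(e^G/\operatorname{tr}e^G+I/h\big),$$

obtain a partition $\mathcal P_\tau$ with $\operatorname{tr}(SM_\tau)\le\delta$, and add $H=M_\tau/(2h\delta)$ to $G$. The choice of $S$ ensures that $0\preceq H\preceq I$ and $\operatorname{tr}(e^GH)\le\operatorname{tr}(e^G)/h$. By the Golden–Thompson inequality and $e^H\preceq I+2H$, each round multiplies $\operatorname{tr}e^G$ by at most $1+2/h$. At the end $\lambda_{\max}(G)\le\ln h+2h\le3h$, so

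$$\overline M:=h^{-2}\sum_\tau M_\tau\preceq6\delta I\preceq\tfrac12\gamma^2I.$$

*Step 2: a single partition.* Consider the polytope

$$x_{i\tau}\ge0,\qquad\sum_\tau x_{i\tau}=1\ \ (i\in V),\qquad\sum_{i,\tau}x_{i\tau}d_i\xi^\tau_i(\xi^\tau_i)^T=\overline M.$$

It contains the point $x_{i\tau}=h^{-2}$. An extreme point has at most $n+h^2$ nonzero coordinates. Hence all but at most $h^2$ vertices $i$ have $x_{i\tau}=1$ for some $\tau=\tau(i)$.

Make the exceptional vertices singletons. Group the others according to $\tau(i)$ and their cell in $\mathcal P_{\tau(i)}$. This gives at most $h^2(2r)^{10t}+h^2$ cells. On each nonexceptional cell, $(P\Psi)_i-\xi_i^{\tau(i)}$ is constant. So for $f'=v^T\Psi$ the new partition satisfies

$$\|QPf'\|^2\le v^T\overline Mv\le\tfrac12\gamma^2\mathcal E(f').$$

*Step 3: the remaining eigenvectors.* Refine the partition by the at most $r$ connected components. The number of cells is at most $(2r)^{C/\gamma^2}$.

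Write any $f$ as $f^0+f'+f''$, where $f^0\in\ker L$, $f'$ is as above, and $f''$ involves only eigenvalues with $|1-\lambda_a|<\gamma/2$. Then $QPf^0=0$ and $\|Pf''\|^2\le\frac12\gamma^2\mathcal E(f'')$. Since $\mathcal E(f)=\mathcal E(f')+\mathcal E(f'')$, inequality (4) follows. For the last assertion, apply Lemma 3.1 with $\gamma=\varepsilon/10$. □

### 3.3. Nonnegative Models

A *piece* is a nonzero, nonnegative, possibly nonsymmetric matrix $A$. Its mass $|A|$ is the sum of its entries. We regard $A/|A|$ as the law of a random pair $(i,j)$. The piece is **$\kappa$-mixing** if

$$|\operatorname{Cov}_A(\varphi_i,\psi_j)|\le\kappa\operatorname{sd}_A(\varphi_i)\operatorname{sd}_A(\psi_j)\qquad\text{for all }\varphi,\psi.$$

Every piece is $1$-mixing.

The next two lemmas are spectral versions of known ideas: finding one large quasirandom pair [21] and decomposing an edge set into such pairs [22]. The second-variation step is the classical link between hypercontractivity and maximal correlation [23].

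**Lemma 3.4.** Let $\pi$ be a positive probability vector on a finite set $S$, and let $0<\kappa\le1$. Let $K\in[0,1]^{S\times S}$ satisfy $\sum\pi_i\pi_jK_{ij}\ge p>0$. There are $x,y\in[0,1]^S$ such that $(\pi_i\pi_jK_{ij}x_iy_j)$ is $\kappa$-mixing and has mass at least $p^{3/\kappa}$.

*Proof.* Maximize $\sum\pi_i\pi_jK_{ij}x_iy_j$ over nonnegative unit vectors $x,y$ of $L^{1+\kappa}(\pi)$. The maximum $\Lambda$ is at least $p$. The equality case of Hölder's inequality gives

$$\Lambda x_i^\kappa=\sum_j\pi_jK_{ij}y_j\le1,$$

and likewise for $y$. Thus $x_i,y_j\le p^{-1/\kappa}$. Moreover, the law $\pi_i\pi_jK_{ij}x_iy_j/\Lambda$ has marginals $\pi_ix_i^{1+\kappa}$ and $\pi_jy_j^{1+\kappa}$.

Let $\varphi,\psi$ have mean zero and variance one under these marginals. Comparing $(x,y)$ with $(x(1+s\varphi),y(1+s\psi))$ for small $s$ gives

$$1+s^2\operatorname{Cov}(\varphi_i,\psi_j)\le\big(\mathbb E(1+s\varphi)^{1+\kappa}\,\mathbb E(1+s\psi)^{1+\kappa}\big)^{1/(1+\kappa)}=1+\kappa s^2+O(|s|^3).$$

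The same holds for $-\psi$, so the law is $\kappa$-mixing. Finally, multiply $x$ and $y$ by $p^{1/\kappa}$. The mass becomes $\Lambda p^{2/\kappa}\ge p^{3/\kappa}$. □

**Lemma 3.5.** Let $0\le R\le W$ entrywise and $0<\eta,\kappa\le1$. Then $R$ is the sum of at most $(8r/\eta^2)^{3/\kappa}$ pieces that are $\kappa$-mixing and a nonnegative remainder $R'$ with $R'(S,S)\le\eta\operatorname{vol}S$ for all $S$.

*Proof.* Suppose that $R(S,S)>\eta v$, where $v=\operatorname{vol}S$. On $S$, put $\pi_i=d_i/v$ and $g_{ij}=vR_{ij}/(d_id_j)$. Under $\pi\otimes\pi$ we have $\mathbb Eg>\eta$ and $\mathbb Eg^2\le r$.

Let $H=4r/\eta$. The entries below $\eta/4$ contribute at most $\eta/4$ to $\mathbb Eg$, and so do the entries above $H$. Hence $K=(g/H)\mathbf 1_{\{\eta/4\le g\le H\}}$ has mean at least $p=\eta^2/(8r)$.

Lemma 3.4 gives a $\kappa$-mixing piece $A_{ij}=vH\pi_i\pi_jK_{ij}x_iy_j\le R_{ij}$ with $|A|\ge vHp^{3/\kappa}$. Subtracting it from $R$ decreases $\sum R_{ij}^2/(d_id_j)$ by at least

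$$\sum_{i,j}\frac{R_{ij}A_{ij}}{d_id_j}\ge\frac{\eta|A|}{4v}\ge rp^{3/\kappa}.$$

The sum starts at no more than $r$, so this can be repeated at most $p^{-3/\kappa}$ times. □

The remainder cannot simply be discarded, since it may contain all the edges between two clusters. Lemma 3.2 lets us deal with it.

**Theorem 3.2.** Every weighted graph has a nonnegative $\varepsilon$-approximation with at most $(2r)^{C/\varepsilon}$ landmarks.

*Proof.* *Step 1: a coarse partition.* Apply Lemma 3.2 to the map with coordinates $f_a/\sqrt{\lambda_a}$ for $0<\lambda_a<1/2$. Its energy is at most $4r$. Partition $V$ by centers and by connected components, obtaining $b\le4r^2$ cells.

On the span of these eigenvectors, $\|Qf\|^2\le160r\,\mathcal E(f)$. On the span of those with $\lambda_a\ge1/2$, we have $\|f\|^2\le2\mathcal E(f)$. Also $Q$ vanishes on $\ker L$. By Cauchy–Schwarz,

$$\|Qf\|^2\le\Gamma\mathcal E(f)\quad\text{for all }f,\qquad\Gamma=162r. \tag{5}$$

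*Step 2: reorienting a remainder.* Suppose that $R'(S,S)\le\eta\operatorname{vol}S$ for all $S$, and let $U=R'+R'^T$. Every nonempty $S$ contains a vertex $i$ with $U(\{i\},S)\le2\eta d_i$. Order $V$ by repeatedly deleting such a vertex.

Let $R$ be the upper triangular part of $U$ in this order, with half the diagonal. Then $R+R^T=U$, and row $i$ of $R$ sums to at most $2\eta d_i$.

*Step 3: the decomposition.* Put

$$\kappa=\varepsilon/10,\qquad\kappa_\ell=\min(1,2^\ell\kappa),\qquad\eta_\ell=16^{-\ell}/(2\Gamma^2).$$

At level $0$, apply Lemma 3.5 to $W/2$ with parameters $(\eta_0,\kappa_0)$, and reorient the remainder to get $R_0$.

At level $\ell\ge1$, split $R_{\ell-1}$ into the $b^2$ blocks given by the coarse partition. If $\kappa_\ell=1$, take the nonzero blocks as pieces and stop. Otherwise, apply Lemma 3.5 to each block with parameters $(\eta_\ell/b^2,\kappa_\ell)$, and reorient the sum of the remainders to get $R_\ell$.

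Throughout, $R_\ell\le W$, and row $i$ of $R_\ell$ sums to at most $2\eta_\ell d_i$. At the end $W=\sum_A(A+A^T)$. The logarithm of the number of pieces at level $\ell$ is at most

$$2\ln b+\frac{C(\ln(2r)+\ell)}{2^\ell\kappa}\le\frac{C\ln(2r)}{\varepsilon}.$$

There are $O(\log(1/\varepsilon))$ levels, and so at most $(2r)^{C/\varepsilon}$ pieces.

*Step 4: the model.* Replace each piece by $\overline A=(A\mathbf 1)(A^T\mathbf 1)^T/|A|$, and let $W'=\sum_A(\overline A+\overline A^T)$. This is a nonnegative model with two landmarks per piece and the same degrees as $W$. Its error is

$$f^T(W-W')f=2\sum_A|A|\operatorname{Cov}_A(f_i,f_j).$$

A piece of level $0$ satisfies $\mathbb E_A(f_i-f_j)^2\ge2(1-\kappa)\operatorname{sd}_A(f_i)\operatorname{sd}_A(f_j)$. These pieces therefore contribute at most $\frac\kappa{1-\kappa}\mathcal E(f)\le2\kappa\mathcal E(f)$ in absolute value.

A piece of level $\ell\ge1$ lies in one block, so its covariance is unchanged when $f$ is replaced by $u=Qf$. By Cauchy–Schwarz and (5), level $\ell$ contributes at most

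$$2\kappa_\ell\Big(\sum_{i,j}(R_{\ell-1})_{ij}u_i^2\Big)^{1/2}\Big(\sum_{i,j}(R_{\ell-1})_{ij}u_j^2\Big)^{1/2}\le2\kappa_\ell\sqrt{2\eta_{\ell-1}}\,\|u\|^2\le8\kappa2^{-\ell}\mathcal E(f).$$

The total is at most $10\kappa\mathcal E(f)=\varepsilon\mathcal E(f)$. □

### 3.4. Lower Bounds

Both exponents are forced by a Gaussian similarity on the cube. The argument for nonnegative models is a common-information bound in the spirit of Wyner [24].

**Theorem 3.3.** Let $0<\varepsilon\le1/8$, $V=\{\pm1\}^m$ and $w_{xy}=2^{-m}\prod_{a=1}^m(1+2\varepsilon x_ay_a)$. This graph has stable rank $(1+4\varepsilon^2)^m$ and a signed $\varepsilon$-approximation with $m+1$ landmarks. Every nonnegative $\varepsilon$-approximation needs at least $e^{\varepsilon m/2}$ landmarks, and every hard one needs at least $e^{m/4}$.

*Proof.* All degrees are $1$. The character indexed by $T\subseteq\{1,\dots,m\}$ is an eigenvector of $P$ with eigenvalue $(2\varepsilon)^{|T|}$. This gives the stable rank. Since $4\varepsilon^2\le\varepsilon/2$, keeping $|T|\le1$ gives the signed model.

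Normalize inner products by the uniform probability measure. Let $\alpha$ be a probability vector with $\alpha_x\le2^{-m}/\pi$, and let $\theta=\mathbb E_\alpha x$. Jensen's inequality gives $e^{|\theta|^2}\le\mathbb E_\alpha e^{\theta\cdot x}\le e^{|\theta|^2/2}/\pi$. Hence

$$|\mathbb E_\alpha x|^2\le2\ln(1/\pi). \tag{6}$$

Any $\varepsilon$-approximation satisfies $\langle x_a,W'x_a\rangle\ge2\varepsilon-\varepsilon=\varepsilon$ for each coordinate function $x_a$.

A nonnegative model can be written as $2^{-m}W'=\sum_{z=1}^N\pi_z\alpha_z\beta_z^T$, with probability vectors $\pi,\alpha_z,\beta_z$. Its marginals are uniform, so (6) applies to $\alpha_z$ and $\beta_z$ with $\pi_z$ in place of $\pi$. Summing over $a$,

$$\varepsilon m\le\sum_z\pi_z(\mathbb E_{\alpha_z}x)\cdot(\mathbb E_{\beta_z}x)\le2\sum_z\pi_z\ln(1/\pi_z)\le2\ln N.$$

For a hard model, $\Pi x_a$ has mean zero, so $\varepsilon\le\langle\Pi x_a,P\Pi x_a\rangle\le2\varepsilon\|\Pi x_a\|^2$. Applying (6) to the uniform measure on each cell gives $m/2\le\sum_a\|\Pi x_a\|^2\le2\ln N$. □

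Taking $m=\lfloor(\ln r)/(4\varepsilon^2)\rfloor$ and using Theorems 3.1 and 3.2, we obtain the main result.

**Corollary 3.1.** Let $r\ge2$ and $0<\varepsilon\le1/8$. Let $N_+$ and $N_{\rm hard}$ be the least numbers of landmarks that suffice for nonnegative and hard $\varepsilon$-approximations of all graphs of stable rank at most $r$. Then

$$r^{1/(16\varepsilon)}\le N_+\le r^{C/\varepsilon},\qquad r^{1/(32\varepsilon^2)}\le N_{\rm hard}\le r^{C/\varepsilon^2}.$$

### 3.5. Cosine Similarity

Let $X\in\mathbb R^{n\times d}$ be nonnegative, with unit rows $x_i$ and no zero column. We take $W=XX^T$, which has the same Laplacian $L$ as $XX^T-I$. For document data, the following algorithm groups the documents by a few randomly chosen words.

**Algorithm 1** Hard landmarks for cosine similarity

**Input:** Data matrix $X$, accuracy $\varepsilon$

**Output:** A partition $\mathcal P$ of the rows

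1. Compute $s=X^T\mathbf 1$, $d_i=x_i\cdot s$, and the probability vectors $p_i=(x_{il}s_l/d_i)_{l\le d}$.
2. For each $i$ independently, let $\hat p_i$ be the empirical distribution of $t=\lceil200/\varepsilon^2\rceil$ samples from $p_i$.
3. Form $G=\sum_id_i(\operatorname{diag}p_i-p_ip_i^T)$ and $\xi_i=\sqrt{d_i}\,(G^\dagger)^{1/2}(\hat p_i-p_i)$.
4. Make $i$ a singleton if $|\xi_i|^2>1/(20dt)$. Group the other rows by the value of $\hat p_i$.

**Theorem 3.4.**

(i) Algorithm 1 uses $O(nd(d+t)+d^3)$ arithmetic operations. With probability at least $0.9$, it returns at most $d^t+400d^2$ cells and $W_{\mathcal P}$ is an $\varepsilon$-approximation of $W$.

(ii) Let $\varepsilon\le1/8$, $b=\lfloor1/(64\varepsilon^2)\rfloor$, and $d=bq$ for an integer $q\ge\max(4,b)$. For some such $X$, every hard $\varepsilon$-approximation has at least $d^{b/8}$ cells.

*Proof.* (i) The operation count is immediate. We have $\sum_i\mathbb E\xi_i\xi_i^T\preceq I/t$, so $\sum_i\mathbb E|\xi_i|^2\le d/t$. By Markov's inequality, the test in Step 4 selects at most $400d^2$ rows with probability at least $0.95$.

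Let $H$ be the sum of $\xi_i\xi_i^T$ over the other rows. This is a sum of independent truncated terms, so

$$\mathbb EH\preceq I/t,\qquad\mathbb E\|H-\mathbb EH\|_F^2\le\frac1{20dt}\cdot\frac dt=\frac1{20t^2}.$$

Thus $H\preceq2I/t$ with probability at least $0.95$.

Given $f$, put $g_l=(X^Tf)_l/s_l$. Then $(Pf)_i=p_i\cdot g$ and

$$g^TGg=\langle f,(P-P^2)f\rangle\le\mathcal E(f).$$

A vector in $\ker G$ is constant on the support of each $p_i$, so $\hat p_i-p_i$ lies in the range of $G$. Since $\hat p_i\cdot g$ is constant on each group,

$$\|QPf\|^2\le(G^{1/2}g)^TH(G^{1/2}g)\le\frac2t\mathcal E(f).$$

Now apply Lemma 3.1.

(ii) Arrange the columns in $b$ groups of size $q$. Index the rows by $(a,\omega)\in[b]\times[q]^b$, and let the row $(a,\omega)$ be proportional to

$$p(a,\omega)=\sum_{l=1}^b\theta_{al}\,e_{(l,\omega_l)},\qquad\theta_{al}=\tfrac12\mathbf 1_{\{a=l\}}+\tfrac1{2b}.$$

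These vectors have equal lengths. All column sums are equal, and so are all degrees. With uniform probability measures on rows and columns, $P=AA^*$, where $(Ag)(a,\omega)=p(a,\omega)\cdot g$.

Let $F\subset\mathbb R^d$ consist of the vectors that sum to zero on each group. For $g\in F$, independence of the $\omega_l$ gives $A^*Ag=\beta g$, where $\beta=\sum_l\theta_{al}^2\ge1/4$.

Suppose that a partition with $N$ cells gives an $\varepsilon$-approximation. Since $P\succeq0$, we have $\|P-\Pi P\Pi\|\le\varepsilon$, and hence $\|QP\|\le\varepsilon$. From $PAg=\beta Ag$ and $\|Ag\|^2=\beta\|g\|^2$ it follows that $\|QAg\|^2\le4\varepsilon^2\|g\|^2$ on $F$.

Sum this over a Euclidean orthonormal basis of $F$, whose vectors have $\|g\|^2=1/d$. We find that the projection of $p$ onto $F$ has total variance at most $4\varepsilon^2$ given the cell, on average over cells. Conditioning also on $a$ can only decrease this average. Given $a$, the component of $p$ orthogonal to $F$ is constant.

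Let $u_l=1-\max_c\Pr(\omega_l=c\mid\text{cell},a)$. The conditional total variance of $e_{(l,\omega_l)}$ is at least $u_l$, and $\theta_{al}\ge1/(2b)$. Therefore

$$\sum_l\mathbb Eu_l\le16\varepsilon^2b^2\le b/4.$$

Subadditivity of entropy and Fano's inequality give

$$b\ln q-\ln N\le H(\omega\mid\text{cell},a)\le b\ln2+\tfrac b4\ln q.$$

Since $q\ge4$ and $q^2\ge d$, we conclude that $N\ge q^{b/4}\ge d^{b/8}$. □

Finally, a standard perturbation argument converts (1) into the Grassmann distance studied in [3].

**Corollary 3.2.** Let $W'$ be any of the $\varepsilon$-approximations above. Let $U_k$ and $U'_k$ contain the top $k$ eigenvectors of $\widetilde W$ and $D^{-1/2}W'D^{-1/2}$. If $\lambda_{k+1}>0$ and $\lambda_{k+1}\ge4\lambda_k$, then

$$\|U_kU_k^T-U'_kU_k'^T\|_F\le6\varepsilon\sqrt{k\lambda_k/\lambda_{k+1}}.$$

*Proof.* Let $\mathcal E'(f)=f^T(D-W')f$. For $a\le k$, let $g_a$ be the component of $f_a$ orthogonal to the top $k$ eigenvectors of $D^{-1}W'$. By (1) and the min-max principle,

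$$\mathcal E'(g_a)\ge\tfrac12\lambda_{k+1}\|g_a\|^2\ge2\lambda_a\|g_a\|^2.$$

Using (1) in bilinear form,

$$\tfrac12\mathcal E'(g_a)\le\mathcal E'(g_a)-\lambda_a\|g_a\|^2=g_a^T(W-W')f_a\le\varepsilon\sqrt{2\lambda_a\mathcal E'(g_a)}.$$

So $\|g_a\|^2\le16\varepsilon^2\lambda_k/\lambda_{k+1}$. The squared distance equals $2\sum_{a\le k}\|g_a\|^2$. □

## 4. Discussions

**A regularity lemma with relative error.** By Theorem 3.1, every unweighted graph of minimum degree $\delta n$ has a partition into $(2/\delta)^{O(1/\varepsilon^2)}$ cells whose block model (2) predicts every cut within a factor $1\pm\varepsilon$. This includes cuts consisting of a single edge. For fixed $\delta$, the number of cells has the same form as in the additive lemma of Frieze and Kannan [13]. Applied to Cayley graphs, the exponents $1/\varepsilon^2$ and $1/\varepsilon$ are reminiscent of the large-spectrum lemmas of Chang [25] and Bloom [26].

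**Sparser graphs.** Higher moments can replace the stable rank. For a fixed integer $s\ge1$, let $r_s=\operatorname{tr}P^{2s}$. This is the stable rank of the graph $DP^s$, whose energy is at most $s\mathcal E$.

Apply Theorem 3.1 to that graph with parameter $(\gamma/2)^s/\sqrt s$. If $f'$ involves only eigenvalues with $|1-\lambda_a|\ge\gamma/2$, then $Pf'=P^sg$ for some $g$ with $\mathcal E(g)\le(2/\gamma)^{2s-2}\mathcal E(f')$. Hence $\|QPf'\|^2\le\frac14\gamma^2\mathcal E(f')$. The other eigenvectors are handled as in Step 3, which gives (4).

So $(2r_s)^{O_s(\varepsilon^{-2s})}$ cells suffice. The cube in Theorem 3.3 has $\ln r_s\le m(2\varepsilon)^{2s}$, so this exponent is also sharp.

**The price of nonnegativity.** Theorem 3.3 shows that a graph with only $m+1$ significant eigenvalues can require $e^{\Omega(\varepsilon m)}$ nonnegative landmarks. No better sampling rule can remove this gap between signed and nonnegative models.

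**Limitations.** The bounds concern the worst case, and we have not optimized the constants. The proof of Theorem 3.1 is a randomized polynomial-time construction in exact arithmetic, but it uses eigenvectors of the full graph. Theorem 3.2 is an existence statement. We obtain a construction that is linear in $n$ only for cosine similarity of nonnegative data.

## 5. Conclusion

We determined, up to constants in the exponent, how many landmarks are needed to preserve a similarity graph with relative spectral error. For stable rank $r$, nonnegative memberships need $r^{\Theta(1/\varepsilon)}$ landmarks and hard assignments need $r^{\Theta(1/\varepsilon^2)}$. At fixed accuracy, a cosine similarity graph can therefore be merged into polynomially many cells in the dimension, however large the data set and however weak the links between its clusters.
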